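# How Private Is the Bagged Vote? Sharp worst-case accountants for differentially private bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private bagging trains teachers on $k$ partitions of a dataset and releases the winner of a Laplace-perturbed vote. Its data-dependent accountants can reduce the standard cost $2\lambda^2l(l+1)$ of a query by a factor of at most four. We ask what the vote costs in the worst case, and whether that cost depends on $k$ at all. We first show that, for every number of classes and partitions, the moments accountant is at most $\frac12\lambda^2l(l+1)$. The constant is optimal, and it equals the best case of the data-dependent analysis. We then show that many random partitions give a further worst-case saving, and determine the limiting privacy curve exactly. With many partitions and noise that is small relative to the ensemble, the vote answers 16 times as many queries as the standard analysis allows for two classes, and more than 10 times as many for any fixed number of classes. The same methods halve the best bound we know on the concentrated privacy cost of the general Laplace report-noisy-max mechanism at small $\epsilon$.

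## 1 Introduction

A classifier trained on sensitive records discloses something about them with every prediction. Differential privacy limits the total disclosure, so the usefulness of a private classifier depends on how accurately each prediction is charged.

In subsample-and-aggregate [2, 3], the data are divided among $n$ teachers, and a query is answered by the class with the largest noisy vote count. Jordon, Yoon and van der Schaar [1] repeat the division $k$ times and multiply the noise by $k$. Their method, DPBag, charges a record $u$ the amount $2\lambda^2m^2l(l+1)$. Here $m$ measures the agreement among the teachers trained on $u$, and $1-1/C\le m\le1$ when there are $C$ classes. The resulting saving depends on the private data, and it disappears as $C$ grows.

This compares two upper bounds, and leaves open whether the bagged vote is actually more private. In this work we determine the worst-case cost of the vote. There are two separate effects.

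The first comes from releasing only the winner. It gives a factor of four for every dataset, every $C$ and every $k$, including $k=1$ (Theorem 1). A single partition therefore already supports every query that the accountants of [1] can pay for.

The second is due to bagging. The $k$ teachers that would receive a new record are a random sample of the ensemble, so for large $k$ they cannot all have been on one side of a close vote. This gives another factor of four for two classes, and a factor of at least $64/25$ for any number of classes (Theorems 3 and 4). Neither effect requires a data-dependent budget.

## 2 Related Works

The charge $2\lambda^2l(l+1)$ in [1, 3] is the generic bound for a $2\lambda$-differentially private mechanism [5]. A better one follows by analysing the whole noisy histogram. The exact concentrated privacy of the Laplace mechanism, due to Harrison and Manurangsi [6], gives the coefficient $2(\lambda+e^{-\lambda}-1)\approx\lambda^2$. This is the best earlier bound we know for the vote. For general report-noisy-max [15], the best coefficient we know that is independent of $C$ is the generic $\epsilon\tanh(\epsilon/2)\approx\epsilon^2/2$ (see [6]). We halve both for small privacy parameters.

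The closest result concerns a different mechanism. The exponential mechanism has bounded range [7], which gives the coefficient $\epsilon^2/8$ [8]. Theorem 1 reaches this coefficient for the Laplace vote, although the corresponding range bound fails with three classes.

Data-dependent bounds for noisy votes appear in [3, 10]. Chadha et al. [9] compute exact divergences of the Gaussian vote for given histograms, and note that there are too many neighbouring histograms to search. Feldman and Zrnic [11] justify individual budgets when a record's charge does not depend on the other records, whereas $m$ does.

We borrow several ideas. Lemma 1 is a continuous form of the group privacy argument in [5]. Memorylessness of exponential noise is used to study noisy max in [14]. The Gaussian limit follows the approach of [12], with padding as in [13]. That $m$ approaches $1/2$ as $k$ grows was suggested by the experiments in [1].

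## 3 Differential Privacy

As in [1], two datasets are neighbouring if one is obtained by adding a record to the other.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-differentially private if its output laws $P,Q$ on any neighbouring datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.

**Definition 2** (Moments accountant [4]). For $l>0$, let
$$\alpha(l;P,Q)=\log\sum_oP(o)^{l+1}Q(o)^{-l}.$$

The downwards and upwards accountants of [1] correspond to the two orders of $P$ and $Q$. All our bounds hold for both.

We use the following facts from [4]. Bounds on $\alpha$ that hold for every history add under adaptive composition. A total bound $\alpha$ gives $(\epsilon,e^{\alpha-l\epsilon})$-differential privacy. We also use Hoeffding's lemma [16]: a centred variable in an interval of length $r$ satisfies $\mathbb Ee^{sX}\le e^{s^2r^2/8}$.

The least $\delta$ for the pair $N(0,1)$, $N(\mu,1)$ is [12]
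$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2).$$

## 4 The Privacy of the Bagged Vote

There are $k$ partitions with $n$ teachers each. Teachers are arbitrary functions of their training sets and may differ from one another. Adding a record changes one teacher in each partition. If $n_c(x)$ teachers assign class $c$ to the query $x$, the answer is
$$\tilde c_\lambda(x)=\arg\max_c\{\theta_c+Y_c\},\qquad \theta_c=\lambda n_c(x)/k,$$
where the $Y_c$ are independent standard Laplace variables. This is the mechanism of [1] after rescaling.

### 4.1 Local accountants

Let $P_c(\theta)$ be the probability that class $c$ wins. Write $e_c$ for the $c$-th unit vector, and $\operatorname{osc}h=\max_ch_c-\min_ch_c$.

**Definition 3.** For $h\in\mathbb R^C$, let $X_h=\partial_h\log P_c(\theta)$ with $c\sim P(\theta)$, and let $\|h\|_\theta^2=\mathbb EX_h^2$.

The variable $X_h$ is centred and linear in $h$, so $\|\cdot\|_\theta$ is a seminorm. Let $f_c,F_c$ be the density and distribution function of $\theta_c+Y_c$. For all $c,j$, put
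$$w_{cj}=\int\frac{f_c}{F_c}\frac{f_j}{F_j}\prod_iF_i\,dx .$$
For $j\ne c$ we have $\partial P_c/\partial\theta_j=-w_{cj}$. Since a common shift does not change the winner,
$$\partial_hP_c=\sum_{j\ne c}w_{cj}(h_c-h_j).\tag{1}$$
The sum $\sum_{j\ne c}w_{cj}$ is the integral of $f_c$ against the law of the best other noisy score. As $f_c\le1-F_c$, it is at most $P_c$. Hence $|X_h|\le\operatorname{osc}h$.

A Taylor expansion gives, as $\lambda\to0$,
$$\alpha(l;P(\theta),P(\theta+\lambda h))=\left(\tfrac12\|h\|_\theta^2+o(1)\right)\lambda^2l(l+1).\tag{2}$$
The next lemma gives a bound for finite $\lambda$.

**Lemma 1.** Suppose that $\mathbb Ee^{sX_h}\le e^{\sigma^2s^2/2}$ for $|s|\le\lambda(l+1)$, at every point of the segment from $\theta$ to $\theta+\lambda h$. Then both accountants between its endpoints are at most $\frac12\sigma^2\lambda^2l(l+1)$.

*Proof.* Write $P^t=P(\theta+t\lambda h)$. Let $\pi\propto(P^0)^{l+1}(P^1)^{-l}$ and $K(t)=\mathrm{KL}(\pi\|P^t)$. Then
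$$\alpha(l;P^0,P^1)=lK(1)-(l+1)K(0).$$
The variational formula for relative entropy gives $-s\,\mathbb E_\pi X_h\le K+\sigma^2s^2/2$. Taking $s=\lambda(l+t)$,
$$K'(t)=-\lambda\mathbb E_\pi X_h\le\frac{K(t)}{l+t}+\tfrac12\sigma^2\lambda^2(l+t).$$
Thus $K(t)/(l+t)$ has derivative at most $\frac12\sigma^2\lambda^2$. Integrate over $[0,1]$ and multiply by $l(l+1)$. Reversing the segment gives the other accountant. $\square$

To handle arbitrarily many classes, we replace any group of them by one competitor.

**Lemma 2.** Let $Z$ be the largest noisy score in a nonempty set of classes, attained by class $J$. Then $(J,Z)$ has the law of $(J,z+E)$ for some random $z$, where $E$ is a standard exponential variable independent of $(J,z)$.

*Proof.* On $\{J=j\}$, the subdensity of $Z$ is $p_j=f_j\prod_{i\ne j}F_i$, with the product taken over the set. The function $e^xp_j(x)$ is nondecreasing and vanishes at $-\infty$. Therefore
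$$p_j(x)=\int_{z<x}e^{-(x-z)}\,dM_j(z),\qquad dM_j(z)=e^{-z}\,d\big(e^zp_j(z)\big)\ge0 .$$
Integrating over $x$ shows that the measures $M_j$ have total mass one. They define the law of $(J,z)$. $\square$

### 4.2 Bounding the accountants for every $k$

**Lemma 3.** For every $\theta$, all classes $a\neq b$ and all real $s$, we have $\mathbb Ee^{sX_{e_a-e_b}}\le e^{s^2/2}$.

*Proof.* Call a vector of nonnegative masses $p$, with a vector of derivatives $\dot p$, *good* if
$$\sum_cp_c\,e^{s\dot p_c/p_c}\le e^{s^2/2}\sum_cp_c\quad\text{for all }s.$$
Coordinates with $p_c=0$ must have $\dot p_c=0$ and are omitted. The left side is convex and homogeneous in $(p;\dot p)$. Sums and mixtures of good pairs are therefore good.

Apply Lemma 2 to the classes other than $a$ and $b$. The law of $(J,z)$ does not depend on $\theta_a$ or $\theta_b$. So $(P;\partial_{e_a-e_b}P)$ is a mixture of the pairs arising from a contest between $\theta_a+Y_a$, $\theta_b+Y_b$ and $z+E$. When $C=2$, take $z=-\infty$. Lemma 5, proved in the Supplementary Materials, shows that each such pair is good. $\square$

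**Theorem 1.** For every $C,k,n,\lambda,l$, every query and every pair of neighbouring datasets, both accountants of $\tilde c_\lambda$ are at most
$$\tfrac12\lambda^2l(l+1).$$
The constant $\frac12$ cannot be reduced.

*Proof.* At most $k$ votes change. Hence $\theta$ moves by $\lambda h$, with $h$ in the convex hull of the vectors $e_a-e_b$. Since $\mathbb Ee^{sX_h}$ is convex in $h$, Lemma 3 extends to $h$. Apply Lemma 1 with $\sigma=1$.

For two tied classes, $w_{ab}=\frac14$, so $X_{e_a-e_b}=\pm1$. If all $k$ affected teachers switch from $b$ to $a$, then (2) matches the bound as $\lambda\to0$. $\square$

**Remarks.** (i) The charge in [1] is at least $2\lambda^2(1-1/C)^2l(l+1)$. It is never below the bound of Theorem 1.

(ii) If at most $mk$ votes move in net, the proof gives $\frac12\lambda^2m^2l(l+1)$. This improves Theorems 4 and 5 of [1] by a factor of four.

(iii) For three tied classes, $w_{ab}=\frac18$, and $X_{e_a-e_b}$ takes the values $\pm\frac98$ and $0$. Its range exceeds 2, so the bounded-range argument of [7, 8] cannot prove Theorem 1.

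### 4.3 Arbitrary changes in the scores

Bagging moves the scores in other directions, for which we need a variance bound.

**Lemma 4.** For all $\theta$ and $h$, we have $\|h\|_\theta\le\frac54\operatorname{sd}(h_c)$, where $c\sim P(\theta)$.

*Proof.* By (1), the map $L:h\mapsto X_h$ is self-adjoint and positive semidefinite on $L^2(P)$, and it annihilates constants. It suffices to show that its eigenvalues are at most $\frac54$. The matrix $(w_{cj})$, including its diagonal, is a Gram matrix. Hence
$$\langle h,Lh\rangle=\sum_ch_c^2\sum_jw_{cj}-\sum_{c,j}w_{cj}h_ch_j\le\sum_ch_c^2\sum_jw_{cj}.$$

We show that $\sum_jw_{cj}\le\frac54P_c$. Take $\theta_c=0$, and let $H$ be the distribution function of the best other score. After integration by parts, the claim is
$$\int f_cH\left(\operatorname{sign}x+f_c/F_c-\tfrac54\right)dx\le0 .$$
This is linear in $H$. By Lemma 2 we may take $H(x)=(1-\tau e^{-x})_+$ with $\tau>0$. Substituting $y=e^{-|x|}$, the claim becomes
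$$\int_0^1\phi(y)(1-\tau y)_+\,dy\le\frac54\int_0^1(1-\tau/y)_+\,dy,\qquad\phi(y)=\frac y{2-y}-\frac14 .$$

For $\tau\le1$, the left side equals
$$\left(\tfrac{11}8-2\log2\right)+(1-\tau)\left(4\log2-\tfrac{21}8\right)\le-0.01+0.15(1-\tau).$$
The right side is at least $\frac58(1-\tau)^2$, which is larger because $0.15^2<4\cdot\frac58\cdot0.01$.

For $\tau>1$, the ratio $\psi(y)=(1-\tau y)_+/(1-y)$ is nonincreasing, while $\phi$ changes from negative to positive at $\frac25$. The left side is thus at most $\psi(\frac25)\int_0^1\phi(y)(1-y)\,dy\le0$. $\square$

**Theorem 2** (Report-noisy-max). Suppose that the change in a score vector between neighbouring datasets has oscillation at most $\Delta$. Consider the usual $\epsilon$-differentially private mechanism, which adds independent $\mathrm{Lap}(\Delta/\epsilon)$ noise and releases the maximising index. For any number of candidates, both accountants are at most $\frac14\epsilon^2l(l+1)$. No constant below $\frac{49}{288}$ is possible, so the constant $\frac18$ of the exponential mechanism is not attained.

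*Proof.* Let $\operatorname{osc}h\le1$. Then $|X_h|\le1$, and Lemma 4 gives $\mathbb EX_h^2\le\frac{25}{64}$.

For $s>0$, consider the convex quadratic that is tangent to $e^{sx}$ at $-\frac{25}{64}$ and meets it at $1$. It lies above $e^{sx}$ for $x\le1$ (Bennett's comparison; see [16, Lemma 2]). Hence $\mathbb Ee^{sX_h}$ is at most its value for the centred law on $\{-\frac{25}{64},1\}$. By Hoeffding's lemma, this is at most $\exp(s^2(89/64)^2/8)\le e^{s^2/4}$. Replace $h$ by $-h$ for $s<0$, and apply Lemma 1 with $\lambda=\epsilon$ and $\sigma^2=\frac12$.

For four tied candidates, $w_{cj}=\frac7{96}$ when $c\ne j$. With $h=(1,1,0,0)$ we get $X_h=\pm\frac7{12}$, and (2) gives the lower bound. $\square$

### 4.4 The gain from many partitions

We now use the randomness of the partitions. In each partition, assign every record to a uniformly random teacher, independently. This replaces the exactly balanced partitions of [1], and ensures that adding a record does not disturb the others. Put $\gamma=\frac12$ if $C=2$, and $\gamma=\frac58$ otherwise.

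**Theorem 3.** For any $\eta,l>0$, let
$$\sigma=e^{\lambda(l+1)}\left(\gamma+\frac{5\eta}4+\frac{5(\log C+2)}{2\lambda n}+\frac1n\right).$$
The answers to $T$ adaptively chosen queries are $(\epsilon,\delta)$-differentially private with
$$\delta=\exp\left(\tfrac12\sigma^2\lambda^2T\,l(l+1)-l\epsilon\right)+2CT\,e^{\epsilon-2k\eta^2}.$$

*Proof.* Let $u$ be the added record, and let $I$ be the set of its $k$ teachers. Condition on the assignments of all other records, and on the coins of the teachers and of the querying adversary.

For a given query, let $v$ be the vector of vote fractions of the whole ensemble without $u$. Let $r$ and $r'$ be the vote fractions within $I$, without and with $u$. Adding $u$ moves $\theta=\lambda nv$ by $\lambda h$, where $h=r'-r$. Call the query *typical* if $\|r-v\|_\infty\le\eta$.

*Typical queries are cheap.* At $\theta^t=\theta+t\lambda h$, write
$$h=r'+(v-r)-\frac{\theta^t}{\lambda n}+\frac{th}n .$$
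We bound the four terms in $\|\cdot\|_{\theta^t}$.

- We have $\|r'\|\le\gamma$. In general this is Lemma 4. For $C=2$, use convexity and $\|e_a\|=\frac12\|e_a-e_b\|\le\frac12$.
- Lemma 4 gives $\|v-r\|\le\frac54\eta$.
- The winner's coordinate of $\theta^t$ is within $2\max_c|Y_c|$ of the largest coordinate. The maximum of $C$ standard exponentials has mean at most $\log C+1$ and variance below 2. Lemma 4 therefore gives $\|\theta^t\|\le\frac52(\log C+2)$.
- Lemma 3 and convexity give $\|h\|\le1$.

Thus $\|h\|\le\sigma e^{-\lambda(l+1)}$. Since $|X_h|\le2$, we have $\log\mathbb Ee^{sX_h}\le\frac12s^2\|h\|^2e^{2|s|}$. Lemma 1 now bounds both accountants by $\frac12\sigma^2\lambda^2l(l+1)$.

*Atypical queries are unlikely.* Let $Q$ be the law of the transcript without $u$. It does not depend on $I$. For a fixed query, $r$ is an average of $k$ independent vectors and has mean $v$. If $B_I$ is the event that some query is atypical, Hoeffding's inequality gives
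$$\mathbb E_IQ(B_I)\le2CTe^{-2k\eta^2}.$$

*Combining the two.* Let $P_I$ be the law with $u$, given $I$. Let $\tilde P_I$ answer typical queries with $u$ and atypical queries without it. By composition, $\tilde P_I$ and $Q$ satisfy Definition 1 in both orders, with $\delta_0$ equal to the first term in the theorem. Moreover, $P_I$ and $\tilde P_I$ agree outside $B_I$. For any event $E$,
$$P_I(E)\le\tilde P_I(E\cup B_I)\le e^\epsilon Q(E)+e^\epsilon Q(B_I)+\delta_0,$$
$$Q(E)\le Q(E\setminus B_I)+Q(B_I)\le e^\epsilon P_I(E)+\delta_0+Q(B_I).$$
Average over $I$ and over the variables on which we conditioned. $\square$

The exact limiting cost is governed by
$$\Gamma_C(\nu)=\max_{v,\,a}\|e_a-v\|_{\nu v}^2 ,$$
where $v$ ranges over probability vectors and $a$ over classes.

**Theorem 4.** Fix $C$ and $\nu,\mu,\epsilon>0$. Let $n\to\infty$ with $\lambda=\nu/n$ and $\lambda^2T\to\mu^2$. Let $\delta^*$ be the least $\delta$ for which $T$ adaptive queries are $(\epsilon,\delta)$-differentially private for every choice of teachers.

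(i) If $k/\log n\to\infty$, then $\delta^*\to\delta_{\mu\sqrt{\Gamma_C(\nu)}}(\epsilon)$.

(ii) If $k$ is fixed and $C=2$, then
$$2^{-k}\delta_\mu(\epsilon+k\log2)\le\liminf\delta^*\le\limsup\delta^*\le\delta_\mu(\epsilon).$$

Since $\log\delta_\mu(\epsilon)\sim-\epsilon^2/(2\mu^2)$ as $\epsilon\to\infty$, no Gaussian parameter below $\mu$ is valid for all $\epsilon$ in (ii).

*Proof.* Write $\Gamma=\Gamma_C(\nu)$.

*Upper bounds.* For (i), choose $\eta\to0$ with $Te^{-2k\eta^2}\to0$. By the last step of the previous proof, it suffices to compare $\tilde P_I$ with $Q$ along an arbitrary sequence of instances. Convexity gives $\|r'-v\|_{\nu v}\le\sqrt\Gamma$, so each typical query has $\|h\|_{\nu v}\le\sqrt\Gamma+o(1)$.

All score vectors lie in a compact set on which $P$ is positive and continuously differentiable. In either order, the log-likelihood ratio of one answer is at most $2\lambda$ in absolute value. Its conditional variance is $\lambda^2\|h\|^2+o(\lambda^2)$ and its conditional mean is $\frac12\lambda^2\|h\|^2+o(\lambda^2)$, uniformly. The variances sum to at most $\mu^2\Gamma+o(1)$.

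If the sum falls short of $\mu^2\Gamma$, also release $T$ unit-variance Gaussians. Shift their means equally between the two datasets so as to make up the shortfall. This can only increase $\delta$. The conditional variances now sum to $\mu^2\Gamma+o(1)$, and the Lindeberg condition holds. By the martingale central limit theorem [17], the total log-likelihood ratio $W$ converges in law to $N(\mu^2\Gamma/2,\mu^2\Gamma)$. The least valid $\delta$ is $\mathbb E(1-e^{\epsilon-W})_+$, which tends to $\delta_{\mu\sqrt\Gamma}(\epsilon)$.

For (ii), apply the same argument directly to $P_I$ and $Q$, using $\|h\|\le1$.

*Lower bounds.* Choose $v,a$ attaining $\Gamma$. In each partition, give the teachers default votes with fractions $v+O(1/n)$. A teacher votes $a$ if it receives $u$, and casts its default vote otherwise. Repeat one query $T$ times.

Evaluate $X_{e_a-v}$, computed at the scores without $u$, on each answer. Without $u$, it has mean zero and variance $\Gamma+o(1)$. With $u$, we have $r\to v$ in probability, so given $I$ it has mean $\lambda(\Gamma+o(1))$ and variance $\Gamma+o(1)$. The sum divided by $\sqrt{T\Gamma}$ therefore tends to $N(0,1)$ in the first case and to $N(\mu\sqrt\Gamma,1)$ in the second. A threshold test proves (i).

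For (ii), take $v=(\frac12,\frac12)$ and use $X_{e_a-e_b}$. With probability $2^{-k}+o(1)$, every teacher in $I$ has default vote $b$, and the normalised sum then tends to $N(\mu,1)$. Hence
$$\liminf\delta^*\ge\sup_x\{2^{-k}\Phi(\mu-x)-e^\epsilon\Phi(-x)\}=2^{-k}\delta_\mu(\epsilon+k\log2).\qquad\square$$

**Remarks.** (i) The estimates in Theorem 3 give
$$\sqrt{\Gamma_C(\nu)}\le\gamma+\frac{5(\log C+2)}{2\nu}.$$
A tie shows that $\Gamma_2(\nu)\ge\frac14$. As $\nu\to\infty$, it follows that $\Gamma_2(\nu)\to\frac14$, and that $\limsup\Gamma_C(\nu)\le\frac{25}{64}$ for every $C$.

(ii) With two classes, a class trailing by $g$ wins with probability $(2+g)e^{-g}/4$. Hence
$$\Gamma_2(\nu)=\max_{0\le g\le\nu}\frac{(1+g/\nu)^2(1+g)^2}{(2+g)(4e^g-2-g)} .$$
At the value $\nu=2$ used in [1], this is approximately $0.38$.

(iii) Theorem 3 also holds for the exponential mechanism $P_c\propto e^{\theta_c}$, with $\gamma=\frac12$ for every $C$. There $X_h=h_c-\mathbb Eh_c$, so $\|h\|_\theta=\operatorname{sd}(h_c)$. Also $\mathbb P(\log(1/P_c)>\log C+x)\le e^{-x}$, so $\|\theta\|_\theta\le\log C+2$. These give all four estimates in the proof. Bagging thus improves the bounded-range charge of [8] by a factor approaching four as well.

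## 5 Comparison of Query Budgets

Table 1 lists the coefficient $\kappa$ in the charge $\kappa\lambda^2l(l+1)$ for small $\lambda$. At a fixed privacy level, the number of queries is proportional to $1/\kappa$.

Table 1: Cost of the Laplace vote. The last two rows are limits with $k\gg\log(CT/\delta)$, $\lambda n\gg\log C$ and $\lambda(l+1)\ll1$.

| Analysis | Data-independent | $\kappa$ | Relative number of queries |
|---|---|---|---|
| Standard [1, 3] | yes | $2$ | $1$ |
| Personalised accountants [1], best case | no | $2(1-1/C)^2$ | $(1-1/C)^{-2}\le4$ |
| Noisy histogram, using [6] | yes | $1$ | $2$ |
| Theorem 1, any $k$ and $C$ | yes | $1/2$ | $4$ |
| Theorem 3, any $C$ | yes | $25/128$ | $10.24$ |
| Theorems 3 and 4, $C=2$ | yes | $1/8$ | $16$ |

On the Heart Failure data with $n=250$ and $\epsilon=1$, [1] reports 264 labels for subsample-and-aggregate and 507 for DPBag with $k=100$. At the same privacy level, Theorem 1 permits more than 1050 labels with one partition. This number is known in advance, which removes the data-dependent stopping problem discussed in Section 4.4 of [1]. A student trained on these labels is private by post-processing.

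## 6 Discussion

Bagging does make the vote more private in the worst case. For two classes the gain tends to exactly four, in addition to a factor of four that the vote has without bagging. Our bound with many partitions does not deteriorate with the number of classes, provided $k$ and $\lambda n$ are large compared with $\log C$.

The gain from bagging has two limitations. It needs many partitions, and at the parameters used in [1], Theorem 1 is the better of our finite bounds. It is also specific to adding or removing a record. If records are replaced, the old and new record can force opposite votes from all $k$ teachers, and Theorem 1 is sharp for every $k$.

We leave three questions open: (i) the value of $\lim_{\nu\to\infty}\Gamma_C(\nu)$ for $C\ge3$; (ii) the best constant in Theorem 2, which lies in $[\frac{49}{288},\frac14]$; (iii) the exact privacy curve when $k$ is comparable to $\log(1/\delta)$.

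## Supplementary Materials: The three-way contest

**Lemma 5.** Consider the scores $\theta_a+Y_a$, $\theta_b+Y_b$ and $z+E$, with $z\in[-\infty,\infty)$, and label the third outcome $0$. The winning probabilities, together with their derivatives in the direction $(1,-1,0)$, form a good pair.

*Proof.* We decompose the pair into good pieces of two kinds.

- By Hoeffding's lemma, two masses $A,B$ with derivatives $D,-D$ are good if $D\ge0$ and $D/A+D/B\le2$.
- The pair $(2,2,5;\,3,-3,0)$ is good. Indeed, $(2j-1)!!\ge3^{j-1}$ gives
$$\tfrac59+\tfrac49\cosh\tfrac{3s}2=1+\sum_{j\ge1}\frac{(9/4)^{j-1}s^{2j}}{(2j)!}\le e^{s^2/2}.$$

Masses with zero derivatives are trivially good.

**Step 1: reduction.** Only the parts of the score distributions above $z$ affect the winner. For $\theta_b\le z$, the probabilities and their derivatives are therefore affine in $e^{\theta_b}$. The pair is then a mixture of those for $\theta_b=z$ and $\theta_b=-\infty$. The same holds for $\theta_a$.

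If either score is $-\infty$, at most two outcomes remain and only one score moves. Both the Laplace and the exponential density are at most their survival functions. As after (1), the derivative is at most each of the two masses, so the pair is good.

Exchanging $a$ and $b$ only changes the sign of $s$. After a translation, we may thus assume
$$\theta_b=0,\qquad\theta_a=g\ge0,\qquad z=\log\tau,\qquad0\le\tau\le1 .$$

**Step 2: the probabilities.** Put
$$q=e^{-g},\qquad\rho=1-q,\qquad S=g-\rho,\qquad R=24(e^g-1-g).$$
We will use
$$\rho\le g,\qquad0\le S\le\tfrac12g^2,\qquad S\le\rho\left(\tfrac g2+\tfrac{g^2}{12}\right),\qquad R\ge12g^2+4g^3+g^4 .\tag{3}$$
The third inequality is $x\coth x\le1+x^2/3$ at $x=g/2$.

Integrate over $(\log\tau,0)$, $(0,g)$ and $(g,\infty)$, and multiply all quantities by $24e^g$. This gives
$$\begin{aligned}
w_{ab}&=6+6g-12\tau+3\tau^2+4\tau q, & P_b&=12+6g-12\tau+3\tau^2+2\tau q,\\
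w_{a0}&=\tau(6+12g+4q-6\tau), & P_0&=\tau(18+12g+2q-6\tau),\\
w_{b0}&=\tau(12-2q-6\tau), & P_a&=24e^g-P_b-P_0 .
\end{aligned}$$
By (1), the derivatives of $(P_a,P_b,P_0)$ are $(V+d,-V,-d)$, where
$$V=2w_{ab}+w_{b0}=12+12g-12\tau+6\tau q,\qquad d=w_{a0}-w_{b0}=6\tau(g+S).$$

**Step 3: the decomposition.** Since $q\ge1-g$, we have $V-P_b=6g+4\tau q-3\tau^2\ge0$. Set
$$\omega=\min\{V-P_b,\ 4\tau-\tfrac32\tau^2\},$$
$$A=P_a-d-2\omega,\qquad B=P_b-2\omega,\qquad D=V-3\omega .$$
Our pair is the sum
$$d\,(1,0,1;\,1,0,-1)+\omega\,(2,2,5;\,3,-3,0)+(0,0,P_0-d-5\omega;\,0,0,0)+(A,B,0;\,D,-D,0).$$
All masses are nonnegative, because
$$\begin{aligned}
P_0-d&=\tau(24-4q-6\tau)\ge5\omega,\\
B&\ge6g-2\tau\rho+6(1-\tau)(2-\tau)\ge0,\\
A-B&=R+12g-12\tau(g+S)\ge R-12S\ge0 .
\end{aligned}$$
The first three pieces are good. If $\omega=V-P_b$, then $D=B\le A$, and the fourth is good too.

**Step 4: the remaining case.** Suppose that $\omega=4\tau-\frac32\tau^2<V-P_b$. Put $G=6-9\tau+\frac{15}4\tau^2\ge\frac34$, and
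$$\begin{aligned}
\beta&=D-B=6g-4\tau\rho-\tfrac32\tau^2>0,\\
L_1&=B-\tfrac12D=G+\tau\rho>0,\\
L_2&=A+B-2D=R-4\tau g-20\tau S+3\tau^2 .
\end{aligned}$$
Here $B=2L_1+\beta>0$, and $2AB-D(A+B)=2(L_1L_2-\beta^2)$. It therefore suffices to prove $L_1L_2\ge\beta^2$. With $t=g^2+\frac32g$, we show that $tL_1\ge\beta$ and $L_2\ge t\beta$.

For the first inequality, (3) gives
$$\rho(4+t)\ge g\,\frac{4+3g/2+g^2}{1+g/2+g^2/12}\ge\tfrac{15}4g .$$
Also $g^2G+\frac32\tau^2\ge2g\tau$. Hence
$$tL_1-\beta=\tfrac32gG+\left(g^2G+\tfrac32\tau^2\right)+\tau\rho(4+t)-6g\ge g\left(3-\tfrac{31}4\tau+\tfrac{45}8\tau^2\right)\ge0,$$
since the last quadratic has negative discriminant.

For the second, write
$$L_2-t\beta=(R-6gt)-\tau(4g+20S-4t\rho)+\tau^2\left(3+\tfrac32t\right).$$
By (3), $R-6gt\ge g^2(3-2g+g^2)$ and
$$20S-4t\rho\le\rho\,g\left(4-\tfrac73g\right)\le\tfrac{12}7\rho\le2g .$$
Therefore
$$L_2-t\beta\ge(3-2g+g^2)g^2-6g\tau+(3+2g+g^2)\tau^2\ge0,$$
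because $(3-2g+g^2)(3+2g+g^2)=9+2g^2+g^4\ge9$. The fourth piece is thus good, and so is the sum. $\square$
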